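# NONNEGATIVE MATRIX FACTORIZATION USING TWO-BLOCK ADMM: BOTH UPDATE ORDERS AND A SHARP CONVERGENCE ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonnegative matrix factorization (NMF) can be approached by an ADMM with the constraint $Z=XY$ and the two blocks $(X,Z)$ and $Y$, as proposed by Boyd *et al*. Hajinezhad *et al* reversed the order of the blocks and stated subsequential convergence for every penalty $\rho>1$. This work covers both orders, and more generally dual steps $a,b\in[0,1]$ after the two blocks, with $0<a+b<2$. With exact subproblem solutions, the primal gap vanishes and all limit points are KKT points if $\rho(a+b)\ge2$. If $\rho(a+b)>2$, the whole sequence of products $XY$ converges at a polynomial rate, with no boundedness or rank assumption. If $\rho(a+b)<2$, the method fails at rank two on an open set of positive matrices and initial points. Both classical orders therefore have the threshold $2$, and the published statement is false for $1<\rho<2$. With missing entries the positive results hold for $a+b\le1$, except that the products may tend to infinity. This lowers the earlier condition $\rho>4$ to the optimal $\rho\ge2$.

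**Index Terms**— Nonnegative Matrix Factorization, Matrix Completion, ADMM, Convergence Analysis.

## 1. INTRODUCTION

Given $M\in\mathbb R^{N\times Q}$, the NMF problem [1] asks for factors $X\in\mathbb R^{N\times K}$ and $Y\in\mathbb R^{K\times Q}$ that solve

$$\min\ \tfrac12\|XY-M\|^2,\quad\text{s.t. } X\ge0,\ Y\ge0, \tag{1.1}$$

where $\|\cdot\|$ is the Frobenius norm. If only the entries in a set $\Omega$ are observed, one solves the completion problem [2]

$$\min\ f(X,Y)=\tfrac12\|\mathcal P_\Omega(XY-M)\|^2,\quad\text{s.t. } X\ge0,\ Y\ge0. \tag{1.2}$$

Here $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. We treat (1.1) as the *complete case* of (1.2). A feasible pair is a KKT point if $R=\mathcal P_\Omega(XY-M)$ satisfies

$$RY^T\ge0,\qquad X^TR\ge0,\qquad\langle R,XY\rangle=0. \tag{1.3}$$

Applications and algorithms are surveyed in [3].

Boyd *et al* [4, Section 9.2] introduced a variable $Z=XY$ and proposed to update $(X,Z)$, then $Y$, then the multiplier. The closest earlier analysis is that of Hajinezhad, Chang, Wang, Shi and Hong [5], who update $Y$ first. Their Theorem 3.1 states that the primal gap vanishes and every limit point is a KKT point if $\rho>1$ for (1.1), or $\rho>4$ for (1.2). The reversed order is essential to their argument. It makes the multiplier a gradient of the smooth loss, as in [6].

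Later work treats wider classes of bilinear and multiaffine constraints [7–11]. Gao, Goldfarb and Curtis [8] assume coercivity and a large penalty, and update the smooth variable last. They also observe that [5] does not show that limit points exist. Hien and Papadimitriou [9] prove whole-sequence convergence under bounded iterates and a quadratic decrease in each factor. Awari, Gillis and Vandaele [10] obtain subsequential convergence for a regularized three-block method. Chao *et al* [11] obtain a linear rate when, among other conditions, the nonlinearity is small. For linear constraints, tight parameter ranges are given in [12]. To our knowledge, none of these results covers the original order of [4] or gives whole-sequence convergence for the algorithms of [5].

This work analyzes a family with two dual step lengths $a,b\in[0,1]$, $0<a+b<2$. Both classical orders have $a+b=1$. For missing entries we assume $a+b\le1$. The results are as follows.

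1. The conclusions of [5] hold whenever $\rho(a+b)\ge2$. This includes the original algorithm of [4], and it halves the penalty required for (1.2).
2. If $\rho(a+b)>2$, the products and multipliers converge at a polynomial rate. The only exception is that, with missing entries, the products may tend to infinity. The factors themselves converge if the limit has rank $K$.
3. The region $\rho(a+b)\ge2$ is exact in the worst case for every $K\ge2$, even for positive data. In particular, [5, Theorem 3.1(1)] fails for every $\rho\in(1,2)$.

For (1.1), any $\rho>1$ can still be used if the multiplier is updated after both blocks, with $a=b\in[1/\rho,1)$.

## 2. THE ALGORITHM

Following [5], write (1.2) as

$$\min\ \tfrac12\|Z-W\|^2,\quad\text{s.t. } X,Y\ge0,\ Z=XY,\ \mathcal P_\Omega(W-M)=0.$$

Its augmented Lagrangian is

$$L(X,Y,Z,W;\Lambda)=\tfrac12\|Z-W\|^2+\langle\Lambda,Z-XY\rangle+\tfrac\rho2\|Z-XY\|^2 .$$

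We allow a multiplier update after each block, as in the symmetric ADMM for convex problems [13].

**Algorithm 1. Two-block ADMM for Problems (1.1) and (1.2)**

**Initialize:** $X^0\ge0$, $Z^0$, $\Lambda^0$. **Repeat** for $r=0,1,\dots$:

$$(Y,W)^{r+1}\in\underset{Y\ge0,\ \mathcal P_\Omega(W-M)=0}{\arg\min}\ L(X^r,Y,Z^r,W;\Lambda^r), \tag{2.4a}$$

$$\Lambda^{r+1/2}=\Lambda^r+a\rho\,(Z^r-X^rY^{r+1}), \tag{2.4b}$$

$$(X,Z)^{r+1}\in\underset{X\ge0,\ Z}{\arg\min}\ L(X,Y^{r+1},Z,W^{r+1};\Lambda^{r+1/2}), \tag{2.4c}$$

$$\Lambda^{r+1}=\Lambda^{r+1/2}+b\rho\,(Z^{r+1}-X^{r+1}Y^{r+1}). \tag{2.4d}$$

Throughout,

$$\rho>0,\qquad a,b\in[0,1],\qquad s:=a+b\in(0,2).$$

The choice $(a,b)=(0,1)$ gives Algorithms 1 and 2 of [5]. The choice $(a,b)=(1,0)$ gives the order of [4], if the loop is entered at (2.4c) with any feasible $(Y^1,W^1)$ and any $\Lambda^{1/2}$. Our results hold for either entry point.

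The subproblems are convex quadratic programs that are bounded below, so they have solutions. These need not be unique, and a *run* may use any of them. Note that $X$ and $Z$ are minimized jointly. Updating them one after the other gives a different, three-block iteration, about which we make no claim.

The error in [5] lies in its estimate (3.13). For increments $\delta X,\delta Z$, the quadratic part of $L$ is $\frac12\|\delta Z\|^2+\frac\rho2\|\delta Z-\delta X\,Y\|^2$. That estimate omits the cross term of the second square.

## 3. CONVERGENCE ANALYSIS

In this section we assume $s\le1$ whenever entries are missing. The analysis has three steps:

1. Eliminate the multiplier in a way that works for all $a,b$.
2. Construct a potential that is nonincreasing for $\rho s\ge2$.
3. Bound the potential by its decrease, using rescaled factors, and deduce convergence.

Let $\mathcal P_\Omega^\perp=I-\mathcal P_\Omega$. The letters $c,C$ denote positive constants that do not depend on $r$. For $r\ge1$ define

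$$P^r=X^rY^r,\qquad D^r=P^r-Z^r,\qquad E^r=Z^r-W^r,$$

$$U^r=X^r(Y^{r+1}-Y^r),\qquad F^r=D^r+U^r,\qquad G^r=E^r+\rho(bD^r+U^r).$$

Thus $D^r$ and $F^r$ are the primal gaps after the two blocks.

**Lemma 3.1** *For $r\ge1$, we have $E^r=Z^r-M$ on $\Omega$ and $E^{r+1}=Z^{r+1}-Z^r$ outside $\Omega$. Moreover,*

$$\Lambda^r=-E^r+(1-b)\rho D^r, \tag{3.5}$$

$$E^{r+1}-E^r=\rho\big(D^{r+1}+(s-1)D^r+aU^r\big), \tag{3.6}$$

$$E^r(Y^r)^T\ge0,\quad\langle E^r,P^r\rangle=0,\quad (X^r)^TG^r\ge0,\quad\langle G^r,P^r+U^r\rangle=0. \tag{3.7}$$

**Proof.** Step (2.4a) sets $W^{r+1}=M$ on $\Omega$ and $W^{r+1}=Z^r$ elsewhere, which gives the first claim. Optimality of $Z^r$ gives $\Lambda^{r-1/2}=\rho D^r-E^r$. Now (2.4d) yields (3.5), and (2.4b) yields (3.6).

The gradient in $X$ of the subproblem that produces $X^r$ equals $E^r(Y^r)^T$ at its solution. The gradient in $Y$ of the subproblem that produces $Y^{r+1}$ equals $(X^r)^TG^r$ at its solution. The corresponding optimality conditions are (3.7). **Q.E.D.**

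With $R^r=\mathcal P_\Omega(P^r-M)$, it follows that

$$\|E^r-R^r\|+\|G^r-R^r\|\le C\big(\|D^r\|+\|U^r\|+\|\mathcal P_\Omega^\perp E^r\|\big). \tag{3.8}$$

For the second step, let $\gamma>0$ be the constant chosen in the next proof, and set

$$V^r=f(X^r,Y^r)+\frac{\rho-1}2\|\mathcal P_\Omega D^r\|^2+\frac\rho2\|\mathcal P_\Omega^\perp D^r\|^2+\Big(\frac1{2\rho}+\gamma\Big)\|\mathcal P_\Omega^\perp E^r\|^2 .$$

In the complete case with $(a,b)=(0,1)$, this is the augmented Lagrangian used in [5]. Put $\Delta_r=V^r-V^{r+1}$.

**Lemma 3.2** *If $\rho s\ge2$, then $V^r\ge0$, $\langle G^r,P^r\rangle\ge0$, and*

$$\Delta_r\ge\langle G^r,P^r\rangle+c\big(\|U^r\|^2+\|D^{r+1}-D^r\|^2+\|\mathcal P_\Omega^\perp D^r\|^2+\|\mathcal P_\Omega^\perp E^r\|^2\big). \tag{3.9}$$

*If $\rho s>2$, then also*

$$\Delta_r\ge c\big(\|D^r\|^2+\|P^{r+1}-P^r\|^2\big). \tag{3.10}$$

**Proof.** Since $\rho\ge2/s>1$, we have $V^r\ge0$. Omit the index $r$ and mark the index $r+1$ by a prime. By (3.7),

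$$\langle G,U\rangle+\langle E',P'-P-U\rangle=-\langle G,P\rangle-\langle E'Y'^T,X\rangle\le-\langle G,P\rangle\le0. \tag{3.11}$$

We estimate the left side entry by entry. From now on the letters denote scalar entries, and $V$ denotes the contribution of that entry to $V^r$. The contribution to the left side of (3.11) is

$$S=E'(P'-P)+(G-E')U .$$

*Observed entries.* Put $w=E'-E=Z'-Z$ and $q=D'-D+aU$. Then $w=\rho(sD+q)$ by (3.6). Since $P'-P=w+D'-D$ and $V=\frac12E^2+ED+\frac\rho2D^2$,

$$S-(V'-V)=\tfrac12w^2-w(D+U)+\rho(bD+U)U-\tfrac\rho2(D'^2-D^2).$$

Substituting $D'=D+q-aU$ and $w=\rho(sD+q)$ gives

$$S-(V'-V)=\Big(\frac12-\frac1{\rho s}\Big)w^2+\rho\Big[\frac{2-s}{2s}q^2-(1-a)qU+\Big(1-\frac{a^2}2\Big)U^2\Big]. \tag{3.12}$$

The bracket is positive definite if $(1-a)^2<(2-a^2)(2-s)/s$. This is clear for $a=1$. For $a<1$, it follows from $(2-s)/s\ge(1-a)/(1+a)$ and $2-a^2>1-a^2$.

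Hence (3.12) is at least $c(U^2+(D'-D)^2)$. If $\rho s>2$, it also controls $w^2$, and therefore $D^2$ and $(P'-P)^2$.

*Missing entries.* Here $s\le1$ and $P'-P=E'+D'-D$. By (3.6),

$$E'-\rho D'=E+\rho\big((s-1)F+(1-b)U\big).$$

Insert this into $E'D'-\frac\rho2D'^2=\frac1{2\rho}\big(E'^2-(E'-\rho D')^2\big)$ and use $D=F-U$. We obtain

$$\begin{aligned}
&S-\frac\rho2(D'^2-D^2)-\frac1{2\rho}(E'^2-E^2)\\
&\quad=E'^2-E'F+(1-s)EF+bEU+\rho\Big[\frac{s(2-s)}2F^2-s(1-b)FU+\Big(1-\frac{b^2}2\Big)U^2\Big].
\end{aligned}$$

Let $\kappa=1/s+1/4$. Apply $|E'F|\le\kappa E'^2/\rho+\rho F^2/(4\kappa)$, the same bound for $|EF|$, and $|EU|\le2E^2/(3\rho)+3\rho U^2/8$. The coefficient of $\rho F^2$ becomes $s(4-s^2)/(8+2s)\ge3s/10$. The right side is therefore at least

$$\Big(1-\frac\kappa\rho\Big)E'^2-\frac{(1-s)\kappa+2b/3}\rho E^2+\rho\Big[\frac{3s}{10}F^2-s(1-b)FU+\Big(1-\frac{7b}8\Big)U^2\Big].$$

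This bracket is positive definite, because $s^2(1-b)^2\le s(1-7b/8)<\frac65s(1-7b/8)$. Since $b\le s\le1$,

$$(2-s)\kappa+\frac{2b}3\le\frac2s-\frac12+\frac{5s}{12}<\rho .$$

We may thus choose $\gamma$ strictly between $((1-s)\kappa+2b/3)/\rho$ and $1-\kappa/\rho$. Then

$$S-(V'-V)\ge c\,(E'^2+E^2+F^2+U^2).$$

The quantities $D$, $D'$ and $P'-P$ are linear combinations of these four variables, so they are controlled too. Summing over all entries and using (3.11) proves the lemma. **Q.E.D.**

Consequently $V^r$ decreases to a limit $V^*$, and $\Delta_r\to0$.

For the third step, define the *balanced pair* $(\bar X^r,\bar Y^r)$ as follows. If column $k$ of $X^r$ and row $k$ of $Y^r$ are both nonzero, multiply them by reciprocal positive numbers so that their norms agree. Otherwise replace both by zero. This operation is used only in the analysis. It preserves $P^r$ and the two inequalities in (3.7). Each rank-one term lies entrywise between $0$ and $P^r$, so

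$$\|\bar X^r\|^2=\|\bar Y^r\|^2\le K\|P^r\|. \tag{3.13}$$

We use the Łojasiewicz inequality [14]: for a real polynomial $g$ and a point $z_0$, there are $\theta\in(1/2,1)$ and $C$ such that $|g(z)-g(z_0)|^\theta\le C\|\nabla g(z)\|$ near $z_0$. Its use to obtain finite length and rates is standard [15], and it was applied to scale-invariant alternating least squares in [16]. Here the decrease does not control the steps of the factors, so we use the complementarity term in (3.9) instead.

**Lemma 3.3** *Let $\rho s>2$ and $B>0$. There is $\theta\in(1/2,1)$ such that*

$$(V^r-V^*)^{2\theta}\le C\Delta_r$$

*for all sufficiently large $r$ with $\|P^r\|\le B$.*

**Proof.** We may assume that there are infinitely many such $r$. For each of them, regard

$$z=(\bar X^r,\bar Y^r),\qquad T=\big(E^r(\bar Y^r)^T,\ (\bar X^r)^TG^r\big)$$

as nonnegative vectors. By (3.13), $z$ lies in a fixed ball. By (3.7)–(3.10),

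$$\|\nabla f(z)-T\|\le C\sqrt{\Delta_r},\qquad\langle T,z\rangle=\langle G^r,P^r\rangle\le\Delta_r,\qquad|V^r-f(z)|\le C\Delta_r .$$

Let $J=\{i:z_i>T_i\}$, and obtain $\tilde z$ from $z$ by setting the coordinates outside $J$ to zero. Then

$$\|z-\tilde z\|^2+\sum_{i\in J}T_i^2\le\langle T,z\rangle\le\Delta_r .$$

Since $\nabla f$ is Lipschitz on the ball,

$$\|\nabla_Jf(\tilde z)\|\le C\sqrt{\Delta_r},\qquad|f(z)-f(\tilde z)|\le\langle T,z-\tilde z\rangle+C\Delta_r\le C\Delta_r .$$

Apply the Łojasiewicz inequality to the restriction of $f$ to each coordinate subspace, and cover the ball in that subspace by finitely many of the resulting neighborhoods. This gives one exponent $\theta$ and a finite set $\mathcal C\subset\mathbb R$, independent of $r$, such that

$$\operatorname{dist}(f(\tilde z),\mathcal C)^\theta\le C\|\nabla_Jf(\tilde z)\|.$$

Hence $\operatorname{dist}(V^r,\mathcal C)\le C\Delta_r^{1/(2\theta)}$. Letting $r\to\infty$ shows that $V^*\in\mathcal C$. For large $r$ the distance therefore equals $V^r-V^*$. **Q.E.D.**

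We can now prove the convergence theorem.

**Theorem 3.1** *Let $a,b\in[0,1]$ and $0<s=a+b<2$, with $s\le1$ if entries are missing. Every run of Algorithm 1 has the following properties.*

1. *If $\rho s\ge2$, then $X^rY^r-Z^r\to0$ and $X^rY^{r+1}-Z^r\to0$. Every limit point of $(X^r,Y^r)$, of $(X^r,Y^{r+1})$, or of the balanced pairs is a KKT point of (1.2). In the complete case the balanced pairs are bounded.*

2. *Let $\rho s>2$. Suppose that no entries are missing, or that $\|X^rY^r\|$ does not tend to infinity. Then $\sum_r\|P^{r+1}-P^r\|<\infty$, and there are $\eta>0$ and a KKT point with product $P^*$ such that*
$$\|X^rY^r-P^*\|+\|Z^r-P^*\|+\|\Lambda^r-\mathcal P_\Omega(M-P^*)\|=O(r^{-\eta}).$$
*If $\operatorname{rank}P^*=K$, then $(X^r,Y^r)$ itself converges to a KKT point.*

3. *Let $\rho s=2$, with no entries missing. If $M$ lies outside a null set that depends only on $N,Q,K$, then $X^rY^r$ converges to the product of a KKT point.*

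**Proof.** *Part 1.* By (3.9), the sequences $U^r$, $D^{r+1}-D^r$, $\mathcal P_\Omega^\perp D^r$ and $\mathcal P_\Omega^\perp E^r$ tend to zero. Since $V^r\le V^1$ and $\rho>1$, both $\mathcal P_\Omega P^r$ and $\mathcal P_\Omega Z^r$ are bounded. For each fixed $m$, (3.6) gives

$$\mathcal P_\Omega(Z^{r+m}-Z^r)=m\rho s\,\mathcal P_\Omega D^r+o(1)\qquad(r\to\infty).$$

Thus $\limsup\|\mathcal P_\Omega D^r\|\le C/m$, with $C$ independent of $m$. It follows that $D^r$, $F^r$, $E^{r+1}-E^r$ and $P^{r+1}-P^r$ all tend to zero.

By (3.8), each of $E^r$, $E^{r+1}$ and $G^r$ equals $R^r+o(1)$. Passing to the limit in (3.7) gives (1.3) for all three kinds of limit points. For $(X^r,Y^{r+1})$, use the first inequality of (3.7) at index $r+1$. The last claim follows from (3.13).

*Part 2.* In either case there is $B$ such that $\|P^r\|\le B-1$ infinitely often. Put $\delta_r=V^r-V^*$. For large $r$ with $\|P^r\|\le B$, Lemma 3.3 and the concavity of $t^{1-\theta}$ give

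$$\sqrt{\Delta_r}\le C\delta_r^{-\theta}\Delta_r\le C\big(\delta_r^{1-\theta}-\delta_{r+1}^{1-\theta}\big). \tag{3.14}$$

The inequality between the outer terms is trivial if $\delta_r=0$.

Start at a sufficiently large index with $\|P^r\|\le B-1$. By (3.10), (3.14) and induction, the total later displacement of $P^r$ is less than $1$. Hence (3.14) holds from then on, and

$$\sum_{j\ge r}\sqrt{\Delta_j}\le C\delta_r^{1-\theta}.$$

So $P^r$ has finite length and a limit $P^*$. By (3.13) and Part 1, $P^*$ is the product of a KKT point.

Lemma 3.3 also gives $\delta_{r+1}\le\delta_r-c\delta_r^{2\theta}$. By convexity, $\delta_{r+1}^{1-2\theta}-\delta_r^{1-2\theta}\ge c(2\theta-1)$ as long as $\delta_{r+1}>0$. The rate for $P^r$ follows, with $\eta=(1-\theta)/(2\theta-1)$. The rates for $Z^r$ and $\Lambda^r$ follow from (3.5) and (3.8)–(3.10).

If $\operatorname{rank}P^*=K$, then $X^r$ and $Y^r$ eventually have rank $K$, and the pseudoinverses of $P^r$ and $P^r+U^r$ are bounded. Moreover,

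$$Y^{r+1}=Y^r\big(I+(P^r)^\dagger U^r\big),\qquad X^{r+1}=\big(I+(P^{r+1}-P^r-U^r)(P^r+U^r)^\dagger\big)X^r .$$

The perturbations of $I$ have norm $O(\sqrt{\Delta_r})$ and are summable. Both factors therefore converge, and Part 1 applies.

*Part 3.* Let $\mathcal N$ be the semialgebraic set of all pairs $(XY,R)$ that satisfy (1.3) with $X,Y\ge0$. We use the stratification theorem for semialgebraic maps [17, 4.8]. It splits each open face of the nonnegative orthant into finitely many semialgebraic manifolds, each mapped submersively by $(X,Y)\mapsto XY$ onto a semialgebraic manifold.

By complementarity, $R$ is orthogonal to the derivative of this map along the face containing $(X,Y)$. So $\mathcal N$ lies in finitely many normal bundles, and $\dim\mathcal N\le NQ$. The map $(P,R)\mapsto P-R$ on $\mathcal N$ thus has finite fibers outside a set of dimension less than $NQ$.

For $M$ outside this set, the KKT points have only finitely many products. By Part 1, these include all limit points of the bounded sequence $P^r$. Since $P^{r+1}-P^r\to0$, the sequence converges. **Q.E.D.**

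Neither proviso in Part 2 can simply be removed. If $M=0$, there are runs with $X^r$, $Z^r$ and $\Lambda^r$ all zero and $Y^r\ge0$ arbitrary.

For missing entries, take $K=1$ and a $2\times2$ matrix with $M_{12}=M_{21}=1$, $M_{22}=0$ and $M_{11}$ missing. A KKT point with $f<1/2$ would have positive factors. Then (1.3) would force $R=0$, contradicting $R_{22}>0$. Start from $X^0=(Y^0)^T=(2,1/2)^T$, $Z^0=X^0Y^0$ and $\Lambda^0=\mathcal P_\Omega(M-Z^0)$. With $E^0=-\Lambda^0$, the proof of Lemma 3.2 also applies at $r=0$, so $f(X^r,Y^r)\le1/32$. Part 1 and (3.13) then force $\|P^r\|\to\infty$.

## 4. FAILURE BELOW THE THRESHOLD

In this section $\rho s<2$ and no entries are missing, so $W=M$. We construct a matrix whose columns switch back and forth between the two columns of $X$. The multiplier makes $X$ overshoot, and each overshoot triggers the next switch.

### 4.1. The data

Let $h=(1,1,1)^T/\sqrt3$, and identify the plane $h^\perp\subset\mathbb R^3$ isometrically with $\mathbb C$. For $\vartheta\in[0,\pi]$ put

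$$\mu(\vartheta)=1+\frac{e^{i\vartheta}-1}{\rho(e^{i\vartheta}+s-1)},\qquad\psi(\vartheta)=\arg\mu(\vartheta)-\vartheta .$$

Since $|s-1|<1$, we have $\operatorname{Re}\mu\ge1$. Hence $\psi$ is smooth, with $\psi(0)=0$, $\psi'(0)=1/(\rho s)-1$ and $\psi(\pi)<0$. We claim that there are integers $0<m<n$ with

$$|\psi(m\pi/n)|<\pi/(2n). \tag{4.15}$$

If $1\le\rho s<2$, then $|\psi'(0)|<1/2$, so we take $m=1$ and $n$ large. If $\rho s<1$, then $\psi$ has a zero $\vartheta_0\in(0,\pi)$. Dirichlet's approximation theorem gives arbitrarily large $n$ with $|m\pi/n-\vartheta_0|\le\pi/n^2$ for some $m$, and this suffices.

Fix such $m,n$. Write $\omega=e^{im\pi/n}$ and $\mu=\mu(m\pi/n)$. Both differ from $1$.

For $j=1,\dots,n$ let $g_j=(e^{ij\pi/n}-e^{i(j-1)\pi/n})/2$. The sum of the segments $[-g_j,g_j]$ is the regular polygon whose vertices are the $2n$-th roots of unity. If $d\neq0$ makes an angle less than $\pi/(2n)$ with a vertex, that vertex is the unique maximizer of $\langle d,\cdot\rangle$ over the polygon. By (4.15), every $d$ near $\mu\omega^r$ therefore satisfies

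$$\langle g_j,d\rangle\ne0\ \text{ for all } j,\qquad\sum_j\operatorname{sign}\langle g_j,d\rangle\,g_j=\omega^{r+1}. \tag{4.16}$$

Take $N=5$, $Q=n+2$ and $K=2$. Write columns as elements of $\mathbb R^3\times\mathbb R^2$, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$. The matrix $M_\varepsilon$ has two *anchor* columns and $n$ *switch* columns, given respectively by

$$(\varepsilon^{-5}h;\ \varepsilon^{-1}e_k),\quad k=1,2,\qquad\qquad(\varepsilon^{-3}h+\varepsilon^{-2}g_j;\ 0),\quad j=1,\dots,n .$$

It is nonnegative for small $\varepsilon>0$. We allow any $M$ with $\|M-M_\varepsilon\|\le\varepsilon$, and all limits below are uniform in this choice.

### 4.2. The limiting iteration

Let $k'=3-k$. We use the following coordinates for the factors:

$$\begin{aligned}
\text{column } k \text{ of } X&:\quad\big((\varepsilon^{-5}+\alpha_k)h+\xi_k;\ \varepsilon^{-1}e_k+v_k\big),\\
\text{anchor column } k \text{ of } Y&:\quad(1+\varepsilon^5t_k)e_k+\varepsilon\sigma_k(e_{k'}-e_k),\\
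\text{switch column } j \text{ of } Y&:\quad(\varepsilon^2+\varepsilon^5u_j)\,(p_j,\ 1-p_j)^T .
\end{aligned}$$

Here $\xi_k\in h^\perp$, $v_k\in\mathbb R^2$, and the other coordinates are real. On bounded sets of coordinates and for small $\varepsilon$, these are charts, both factors have rank two, and nonnegativity is equivalent to

$$(v_k)_{k'}\ge0,\qquad\sigma_k\ge0,\qquad0\le p_j\le1. \tag{4.17}$$

Let $A$ be the matrix with zero anchor columns and switch columns $(\varepsilon^{-2}g_j;0)$. Put

$$\tilde Z=Z-(M_\varepsilon-A),\qquad\tilde P=XY-(M_\varepsilon-A),\qquad\tilde\Lambda=\Lambda-A .$$

Multiplying out gives $\tilde P=\hat P+O(\varepsilon)$ on bounded sets of coordinates. The anchor and switch columns of $\hat P$ are

$$\big((\alpha_k+t_k)h+\xi_k;\ v_k+\sigma_k(e_{k'}-e_k)\big),\qquad(u_jh;\ 0). \tag{4.18}$$

Up to an additive constant, $L$ equals

$$\tfrac12\|\tilde Z\|^2-\langle M-M_\varepsilon,\tilde Z\rangle-\langle A,XY\rangle+\langle\tilde\Lambda,\tilde Z-\tilde P\rangle+\tfrac\rho2\|\tilde Z-\tilde P\|^2 .$$

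As $\varepsilon\to0$, this converges uniformly on bounded sets to

$$L_0=\tfrac12\|\tilde Z\|^2-\sum_j\langle g_j,\ p_j\xi_1+(1-p_j)\xi_2\rangle+\langle\tilde\Lambda,\tilde Z-\hat P\rangle+\tfrac\rho2\|\tilde Z-\hat P\|^2 .$$

A *state* consists of $\tilde Z$ and the coordinates of $X,Y$, subject to (4.17) and $\alpha_1=\alpha_2=0$. Neighborhoods and interiors are taken relative to the set of states. A state determines the multiplier through (3.5).

Let $\Phi_\varepsilon$ be one iteration of Algorithm 1, followed by the reciprocal scaling of columns of $X$ and rows of $Y$ that restores $\alpha_k=0$. Such scalings commute with the algorithm and leave $XY$, $Z$ and $\Lambda$ unchanged.

Let $\Phi_0$ be the corresponding iteration for $L_0$, started with $\tilde\Lambda=-\tilde Z+(1-b)\rho(\hat P-\tilde Z)$ and followed by $(\alpha_k,t_k)\mapsto(0,\alpha_k+t_k)$. Call a state *regular* if $\langle g_j,\xi_1-\xi_2\rangle\neq0$ for all $j$.

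**Lemma 4.1** *The map $\Phi_0$ is continuous at regular states. On each compact set of regular states, the subproblems have unique solutions for small $\varepsilon$, and $\Phi_\varepsilon\to\Phi_0$ uniformly.*

**Proof.** By (4.18), $L_0$ is strongly convex in $(\alpha,\xi,v,\tilde Z)$. In the other block, it is a strongly convex function of $(t,\sigma,u)$ plus a linear function of $p$, whose coefficients are nonzero at a regular state. Both limiting subproblems thus have unique solutions, which depend continuously on the state.

Let $\varepsilon\to0$ along a sequence of states that converges to a regular state. Minimize the actual $Y$-objective over the feasible part of a closed coordinate ball centered at the limiting solution. By uniform convergence, these minimizers tend to the center. They are therefore eventually local minimizers of the original subproblem. That subproblem is strictly convex, because $X$ has rank two, so they are its unique global solutions. The same argument then applies to the $(X,Z)$-step.

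The multiplier updates converge because $\tilde P\to\hat P$. The final scaling multiplies row $k$ of $Y$ by $1+\varepsilon^5\alpha_k$. It replaces $t_k$ by $t_k+\alpha_k+O(\varepsilon)$, sets $\alpha_k$ to zero, and changes the other coordinates by $O(\varepsilon)$. **Q.E.D.**

### 4.3. An attracting cycle

Let $\zeta_k$ be the $h^\perp$-component of anchor column $k$ of $\tilde Z$. Put $\zeta=\zeta_1-\zeta_2$ and $d=\xi_1-\xi_2$.

**Lemma 4.2** *The map $\Phi_0$ has a periodic orbit of regular states with $\zeta^r=\omega^r$ and $d^r=\mu\omega^r$. Its period divides $2n$. There is $\nu\in(0,1)$ such that any trajectory starting at a sufficiently small distance $\delta$ from its initial state is within $C\nu^r\delta$ of its $r$-th state at time $r$.*

**Proof.** The limiting iteration splits into two independent parts. The derivation of (3.6) applies to both, with $E=\tilde Z$ and $P=\hat P$.

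*The variables $\xi_k,\zeta_k,p_j$.* The $Y$-step sets $2p_j-1=\operatorname{sign}\langle g_j,d\rangle$. Adding the optimality conditions for $\xi_k$ and $\zeta_k$ gives

$$\zeta_1'=\sum_jp_jg_j,\qquad\zeta_2'=\sum_j(1-p_j)g_j .$$

The $Y$-step does not change these components of $\hat P$. So $U=0$ in them, and (3.6) becomes

$$\xi_k'-\zeta_k'=(\zeta_k'-\zeta_k)/\rho+(1-s)(\xi_k-\zeta_k).$$

By (4.16) and the definition of $\mu$, these equations have the periodic solution

$$\zeta^r=\omega^r,\qquad d^r=\mu\omega^r,\qquad\xi_1^r+\xi_2^r=\zeta_1^r+\zeta_2^r=\sum_jg_j .$$

A nearby state produces the same signs, so after one step $p_j$ and $\zeta_k$ agree exactly with this solution. Each later step multiplies the error in $\xi_k$ by $1-s$, and $|1-s|<1$.

*The remaining variables.* Omit the normalization for the moment. In the remaining components, $\hat P=x+y$, where $x$ is linear in $(\alpha,v)$ and $y$ is linear in $(t,\sigma,u)$. Each ranges over a closed convex cone. As in (3.7), after the first iteration we have

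$$\langle E,x\rangle=\langle E',x'\rangle=\langle G,y'\rangle=0. \tag{4.19}$$

We use a contraction estimate of the kind familiar from convex ADMM [4, 13]. Put $z=x-E$ and $\lambda=E-(1-b)\rho D$. Then $D=z+y$, $F=z+y'$ and $\lambda'=\lambda+\rho(aF+bD')$. By (3.6) and the definition of $G$,

$$a\langle E,z\rangle+b\langle E',z'\rangle+s\langle G,y'\rangle=a\langle E,F\rangle+b\langle E',D'\rangle+\rho\big\langle a(1-b)(y'-y)-b(z'-z),\,y'\big\rangle .$$

By (4.19), the left side is $-a\|E\|^2-b\|E'\|^2$. Define

$$H=\|\lambda\|^2/\rho+\rho a(1-b)\|y\|^2+\rho b\|z\|^2 .$$

Expanding the right side into squares gives

$$H-H'=2a\|E\|^2+2b\|E'\|^2+\rho s(1-a)\|F\|^2+\rho(1-b)\big(a\|D\|^2+b\|D'\|^2\big). \tag{4.20}$$

Summing (4.20) bounds $\sum_r\|E^r\|^2$. If $b<1$, it also bounds $\sum_r\|D^r\|^2$. If $b=1$, then $a<1$, so it bounds $\sum_r\|F^r\|^2$. In that case $D'=(E'-E)/\rho-aF$ again gives a bound on $\sum_r\|D^r\|^2$.

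Let $\chi^r$ be the normalized state of this part. When $\alpha=0$, (4.17) and (4.18) show that $\|x+y\|$ controls $t,\sigma,u,v$. Indeed, $(v_k)_{k'}$ and $\sigma_k$ are nonnegative, and their sum is an entry of $x+y$. Hence $\|\chi^r\|\le C(\|E^r\|+\|D^r\|)$.

The first iteration is continuous and positively homogeneous in $\chi^0$, so its output is $O(\|\chi^0\|)$. Altogether,

$$\sum_{r\ge0}\|\chi^r\|^2\le C\|\chi^0\|^2,$$

with $C$ independent of $\chi^0$. Restarting at each $r$ shows that the tails of this series decrease geometrically. So this part converges to zero at a uniform geometric rate. **Q.E.D.**

**Theorem 4.1** *Let $a,b\in[0,1]$, $0<a+b<2$ and $0<\rho(a+b)<2$. There are an integer $Q$ and a nonempty open set of pairs, each consisting of a positive matrix $M\in\mathbb R^{5\times Q}$ and an initial point, on which Algorithm 1 for (1.1) with $K=2$ behaves as follows.*

1. *Every subproblem has a unique solution.*
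2. *We have $\liminf_r\|X^rY^r-Z^r\|>0$, and $X^rY^r$ does not converge.*
3. *After rescaling, the factors eventually stay in a compact set that contains no KKT point.*

**Proof.** By Lemma 4.2, choose a small compact neighborhood $\mathcal U$ of the initial state of the cycle, and a multiple $\ell$ of $2n$, such that $\Phi_0^\ell(\mathcal U)\subset\operatorname{int}\mathcal U$. We may assume that all limiting trajectories from $\mathcal U$ are regular and satisfy, for $r\ge1$,

$$\zeta^r=\sum_j(2p_j^r-1)g_j=\omega^r,\qquad|d^r-\mu\omega^r|\le\tfrac14\min\{|\mu-1|,|\omega-1|\}. \tag{4.21}$$

By Lemma 4.1, $\Phi_\varepsilon^\ell(\mathcal U)\subset\operatorname{int}\mathcal U$ for small $\varepsilon$. Apply that lemma to each block of $\ell$ iterations. It shows that every actual trajectory from $\mathcal U$ has bounded coordinates and unique subproblem solutions. It also shows that (4.21) holds up to an error that tends to zero with $\varepsilon$, uniformly in $r$.

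For a matrix with five rows, consider the $h^\perp$-component of its first column minus its second.

- For $XY$ it equals $d^r+O(\varepsilon)$. By (4.21) and $|\mu|\ge1$, this does not converge.
- For $XY-Z$ it equals $d^r-\zeta^r+O(\varepsilon)$, which stays away from zero.
- For $(XY-M)Y^T$ it equals $d^r-\sum_j(2p_j^r-1)g_j+O(\varepsilon)$, which also stays away from zero. It would vanish at a KKT point, because the first three rows of $X$ are positive.

This proves the three claims for trajectories from $\mathcal U$.

Finally, fix a small $\varepsilon$ and a positive $M$ with $\|M-M_\varepsilon\|<\varepsilon$. Take the initial point, for either entry into the loop, from one of these trajectories. The subproblems along it are strongly convex, so any finite number of iterates depend continuously on $M$ and the initial point. After normalization, all nearby runs therefore enter $\operatorname{int}\mathcal U$. **Q.E.D.**

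Appending zero columns to $X$ and zero rows to $Y$ gives runs with a nonvanishing primal gap for every $K>2$. Thus, for each $K\ge2$ and the step lengths covered by Theorem 3.1, the conclusions of [5] hold for all data and all runs **if and only if $\rho(a+b)\ge2$**.

We have not determined the threshold for $K=1$, or for missing entries with $a+b>1$. Nor do we know whether, in the complete case, the products converge for every $M$ when $\rho(a+b)=2$.
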